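# SHARP SPECTRAL GUARANTEES FOR LABEL-DRIVEN DIFFUSION WITH MISSING LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Supervised and Semi-Supervised Diffusion Maps embed a dataset through a product $P^{1-t}D^t$ of a partial label kernel and a data kernel. Their existing guarantee, due to Mendelman and Talmon, concerns the simplified product $PD$. With one missing label and neighborhoods of size $N$, it places each eigenvalue of the fully labeled product in the $O(N^{-1/2})$-pseudo-spectrum of $PD$. In this paper, we find the optimal rates. For eigenvalues bounded away from zero, the error is $O(N^{-1})$. If the unlabeled sample is chosen at random among $n+1$ samples, it is $O((nN)^{-1/2})$ in root mean square. We also treat the interpolated kernel itself. When a fraction $\theta$ of the labels is missing locally, the optimal error is $\theta^{\min\{1-t,\,2t\}}$, and the same upper bound holds for singular values and for well-separated singular vectors. Finally, when a constant fraction of the labels is missing at random, the approximation is biased. We identify the operator that is approximated instead, with an error that vanishes as $N$ grows.

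## 1 INTRODUCTION

Spectral methods for manifold learning represent data by the leading components of a kernel. Diffusion Maps (Coifman & Lafon, 2006) uses the kernel of a random walk on the samples. Alternating Diffusion (Lederman & Talmon, 2018) multiplies two such kernels to isolate what two views of the samples have in common.

Mendelman & Talmon (2025) brought supervision into this framework by taking the labels as one of the views. Their methods, Supervised and Semi-Supervised Diffusion Maps (SDM and SSDM), combine a data kernel $D$ with a label kernel $P$ in which every unlabeled sample is isolated. The natural benchmark is the kernel $L$ that one would build if every label were known. Their main theorem states that, with one missing label, a unit eigenvector of $LD$ satisfies the eigenvalue equation of $PD$ up to a residual of order $N^{-1/2}$.

This guarantee has several limitations. The algorithms use fractional powers, a double normalization and a singular value decomposition (SVD), none of which it covers. It comes without a lower bound. Its extension to several missing labels does not tend to zero when a fixed percentage of the data is held out.

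In this paper, we address these points. The results are the following:

- **Quadratically Smaller Error**: For $PD$, the pseudo-spectral error drops from $N^{-1/2}$ to $N^{-1}$, and the inclusion holds in both directions.
- **Optimal Rates Along the Interpolation**: We give matching upper and lower bounds for $P^sD^t$, for all $s,t\in(0,1]$, together with bounds on the SVD embedding.
- **Random Splits**: We obtain faster rates for a random test set, and a vanishing error relative to a corrected benchmark at any fixed proportion of missing labels.

Table 1: Rates for $PD$ with one test sample, for an eigenpair $(\mu,v)$ of $LD$ with $|\mu|$ bounded away from zero. The last column is in root mean square. All rates in the last two columns are optimal.

| Quantity | Mendelman & Talmon | Any test sample | Random test sample |
|---|---|---|---|
| Residual of $v$ | $N^{-1/2}$ | $N^{-1/2}$ | $n^{-1/2}$ |
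| Pseudo-spectral error of $\mu$ | $N^{-1/2}$ | $N^{-1}$ | $(nN)^{-1/2}$ |

## 2 RELATED WORK

The closest result is Proposition 2 of Mendelman & Talmon (2025), recalled in Subsection 3.2. We know of no later improvement of it. Other relevant work falls into three groups.

The first group studies products and interpolations of diffusion operators (Talmon & Wu, 2019; Katz et al., 2020; Debaussart-Joniec & Kalogeratos, 2025). Landmark Alternating Diffusion (Yeh et al., 2024) passes the diffusion through a small set of landmarks. In these works the samples are observed in both views.

The second group proves spectral convergence or stability for a single graph Laplacian under sampling or noise (Dunson et al., 2019; Divol, 2026; Ageev & Aizenbud, 2026).

The third group consists of general matrix inequalities. An off-diagonal block perturbation moves separated eigenvalues only to second order (Mathias, 1998; Li & Li, 2005; Nakatsukasa, 2016). For positive semidefinite (PSD) matrices, Ando (1988) gives

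$$\|A^s-B^s\|\le\|A-B\|^s,\qquad 0<s\le1.$$

Our quadratic gain follows the second-order principle. However, removing labels also perturbs the training block, through both the normalization and the fractional power. Even for symmetric kernels, a direct use of Ando's inequality bounds this effect only by $\theta^{s/2}$, whereas its true order is $\theta^s$. Our main technical step is a resolvent estimate for this block. We also borrow the Nyström out-of-sample formula (Bengio et al., 2004), and the treatment of subsampling as a centered diagonal perturbation, familiar from Bach (2013).

## 3 BACKGROUND

### 3.1 DIFFUSION MAPS

Let $W$ be a symmetric nonnegative affinity matrix, and fix $\alpha\in[0,1]$. With operations on vectors taken entrywise, the diffusion kernel of $W$ is

$$K(W)=\operatorname{diag}(a)\,W\operatorname{diag}(b),\qquad b=(W\mathbf 1)^{-\alpha},\quad a=(Wb)^{-1}.\tag{1}$$

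It is row-stochastic and does not change when $W$ is rescaled. The choice $\alpha=1$ is the double normalization in SDM and SSDM. The choice $\alpha=0$ is the row normalization in their original analysis. If $W$ is PSD, as Euclidean Gaussian affinities are, then $K(W)$ is diagonalizable with spectrum in $[0,1]$, so its fractional powers are defined.

### 3.2 LABEL-DRIVEN DIFFUSION

The samples are divided into a training set $T$ of size $n$ and an unlabeled test set $U$ of size $m$. Let $\Pi_T$ and $\Pi_U$ be the coordinate projections, and let $p=m/(n+m)$. Denote by $W_D$ and $W_L$ the affinities of all the data and of all the labels. Set

$$D=K(W_D),\qquad L=K(W_L),\qquad P=P_T\oplus I_m,\qquad P_T=K\big((W_L)_{TT}\big).$$

For $s,t\in(0,1]$, we compare

$$\Gamma=P^sD^t\quad\text{and}\quad\Gamma_*=L^sD^t,\qquad E=\Gamma-\Gamma_*.$$

SDM ($m=1$) and SSDM use $s=1-t$. The product $PD$ corresponds to $s=t=1$.

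**Definition 1** (pseudo-spectral error; see Trefethen & Embree, 2005). *For a square matrix $M$ and $z\in\mathbb C$, let $\epsilon(M,z)=\min_{\|v\|=1}\|(M-z)v\|$. The $\epsilon$-pseudo-spectrum of $M$ is $\{z:\epsilon(M,z)\le\epsilon\}$.*

All unmarked norms are Euclidean or spectral. For $m=1$ and neighborhood sizes between $N_1$ and $N_2$, the bound of Mendelman & Talmon (2025) for a unit eigenvector $v$ of $LD$ with eigenvalue $\mu$ is

$$\|(PD-\mu)v\|\le\epsilon_0:=\sqrt{N_2^2/N_1^3+N_2/N_1^2}.\tag{2}$$

Their proof identifies row sums of affinities with neighborhood sizes. For several test samples they state the bound $\sqrt{(c+1)/N}$, where $c$ bounds the number of test neighbors of a training sample.

## 4 PROPOSED APPROACH

We measure neighborhoods directly by row sums, so no truncation of the affinities is needed. The following assumption is in force throughout.

**Assumption 1.** *The matrices $W_L$ and $W_D$ are symmetric, with entries in $[0,1]$ and row sums in $[N,\rho N]$, where $N\ge1$. If $s<1$, then $W_L$ is PSD. If $t<1$, then $W_D$ is PSD.*

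No definiteness is required for $PD$, so the truncated kernels behind Eq. 2 are included. The local fraction of missing labels is

$$\theta=\frac1N\max_{W\in\{W_L,W_D\}}\ \max_i\sum_{u\in U}W(i,u)\ \le\ \frac mN.$$

It plays the role of $c/N$, except that the maximum also runs over test samples $i$. This is necessary: on a group of test samples disconnected from $T$, the kernel $PD$ equals $D$ whatever the hidden labels are.

The error $E$ is concentrated in the test rows, which apply $D^t$ but not $L^s$. We therefore adapt the candidate eigenvector to these rows. For a vector $v$ and $\mu\ne0$, define

$$\widetilde v=\mu^{-1}(\Pi_TL^s+\Pi_U)D^tv.\tag{3}$$

If $\Gamma_*v=\mu v$, then $\widetilde v$ equals $v$ on $T$, and on $U$ it is the Nyström-type extension $\mu^{-1}D^tv$. For any $v$ we have $\Gamma v=\Pi_TEv+\mu\widetilde v$, and hence

$$(\Gamma-\mu)\widetilde v=\Pi_TEv+\Gamma(\widetilde v-v).\tag{4}$$

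The first term involves only training rows. In the second, the correction is damped by a further diffusion step.

For a random test set, averaging the matrix in Eq. 3 suggests a second benchmark,

$$\Gamma_p=(1-p)L^sD^t+pD^t.$$

This is a mixture of the fully supervised and the unsupervised kernels.

## 5 THEORETICAL JUSTIFICATION

### 5.1 ARBITRARY TEST SETS

Write $\bar r=\min\{r,1/2\}$, and define the exponents

$$\nu=\min\{s,t,1/2\},\qquad\beta=\min\{s,2t\}.$$

They satisfy $\nu\le\beta\le2\nu$. In this subsection we assume $\theta\le1/2$, and $C$ denotes constants that depend only on $\rho$.

**Proposition 1.** *The available and the fully labeled kernels satisfy*

$$\|E\|\le C\theta^\nu,\qquad\|\Pi_TE\|\le C\theta^\beta,\qquad\|\Gamma^\top\Gamma-\Gamma_*^\top\Gamma_*\|\le C\theta^\beta.$$

**Corollary 1.** *Let $\sigma_k,\sigma_k^*$ be the ordered singular values of $\Gamma,\Gamma_*$, with unit right singular vectors $v_k,v_k^*$. Let $\Psi_k=\Gamma v_k$ and $\Psi_k^*=\Gamma_*v_k^*$ be the scaled left singular vectors. Then $|\sigma_k^2-\sigma_k^{*2}|\le C\theta^\beta$ for every $k$. If $g_k=\min_{j\neq k}|\sigma_j^{*2}-\sigma_k^{*2}|>0$, then, after a choice of sign,*

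$$\|v_k-v_k^*\|+\|\Pi_T(\Psi_k-\Psi_k^*)\|\le\frac{C\theta^\beta}{g_k},\qquad\|\Pi_U(\Psi_k-D^tv_k^*)\|\le\frac{C\theta^{\beta+\bar t}}{g_k}.$$

Both statements are proved in Appendix A.2. We now turn to the improvement of Eq. 2, which needs neither a spectral gap nor diagonalizability of the products.

**Proposition 2.** *Let $\Gamma_*v=\mu v$ with $\|v\|=1$. Then $\|(\Gamma-\mu)v\|\le C\theta^\nu$. If $\mu\neq0$, then*

$$\|(\Gamma-\mu)\widetilde v\|\le\frac{C\theta^\beta}{|\mu|},\qquad\|\widetilde v-v\|\le\frac{C\theta^\nu}{|\mu|}.$$

*Moreover, for every $z\ne0$,*

$$\epsilon(\Gamma,z)\le2\,\epsilon(\Gamma_*,z)+C(1+|z|^{-1})\,\theta^\beta,\tag{5}$$

*and the same inequality holds with $\Gamma$ and $\Gamma_*$ exchanged.*

**Corollary 2.** *If $s=t=1$ and $\alpha=0$, then $\|(PD-\mu)\widetilde v\|\le7\rho^{3/2}\theta/|\mu|$. In particular, for $m=1$, $N=N_1$ and $\rho N=N_2$, the residual is at most $7\epsilon_0^2/|\mu|$.*

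The proofs are in Appendix A.3. Corollary 2 shows that changing one coordinate of $v$ replaces the error in Eq. 2 by its square, up to the factor $7/|\mu|$. The reverse direction of Eq. 5 shows that missing labels create no large eigenvalues outside a small pseudo-spectrum of $\Gamma_*$. Along the path $s=1-t$, the exponent $\beta$ is largest at $t=1/3$, where it equals $2/3$.

### 5.2 RANDOM TEST SETS

Now fix $W_L$ and $W_D$, and let $U$ be a uniformly random set of $m$ indices, with $p\le p_0<1$. This covers random train-test splits. It also covers i.i.d. samples, by conditioning on the unordered dataset. Eigenpairs of the benchmarks are chosen independently of the split.

Let $G$ be the event that, for every $i$,

$$\frac12\ \le\ \frac{\sum_{j\in T}W_L(i,j)}{(1-p)\sum_jW_L(i,j)}\ \le\ \frac32.$$

For a random scalar or vector $X$, write $\|X\|_G=(\mathbb E[\|X\|^2\mathbb 1_G])^{1/2}$. Set

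$$\omega_s(\gamma)=\begin{cases}\gamma^s,&s<1/2,\\ \sqrt\gamma\,\log(e/\gamma),&s=1/2,\\ \sqrt\gamma,&s>1/2,\end{cases}\qquad R=\omega_s(p/N)+\sqrt p\,N^{-\bar t}.$$

In this subsection $C$ depends only on $\rho$, $s$ and $p_0$. There is no condition on $\theta$.

**Proposition 3.** *The event $G$ fails with probability at most $2(n+m)e^{-(1-p)N/12}$, and it always holds if $m\le N/3$. Furthermore:*

1. *If $\Gamma_*v=\mu v$ and $\|v\|=1$, then $\|(\Gamma-\mu)v\|_G\le C\big(\sqrt p+\omega_s(p/N)\big)$.*
2. *If $\Gamma_pv=\mu v$, $\|v\|=1$ and $\mu\ne0$, then*
$$\|(\Gamma-\mu)\widetilde v\|_G\le\frac{CR}{|\mu|},\qquad\|\epsilon(\Gamma,\mu)\|_G\le\frac{CR}{|\mu|^2}.$$
3. *Part 2 holds for eigenpairs of $\Gamma_*$ with $R+p$ in place of $R$.*

**Corollary 3.** *Let $m=1$ and $N\ge3$. Every eigenpair of $LD$ with $\|v\|=1$ and $\mu\ne0$ satisfies*

$$\mathbb E\|(PD-\mu)v\|^2\le\frac Cn,\qquad\mathbb E\,\epsilon(PD,\mu)^2\le\frac{C}{|\mu|^4\,nN}.$$

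The proofs are in Appendix A.4. The first bound in Corollary 3 tends to zero even when the neighborhoods stay bounded. For fixed $p$ and $N\gg\log(n+m)$, Proposition 3 gives a vanishing error relative to $\Gamma_p$. For $PD$ its order is $\sqrt{p/N}$. By comparison, averaging over $i$ shows that $\theta\ge p$, so a bound of order $\sqrt\theta$ cannot vanish in this regime.

## 6 TOY PROBLEMS AND LOWER BOUNDS

Our examples have two clusters in each view. Take $8k$ samples, each with a data sign $x_i$ and a label sign $y_i$. The pairs $(+,+)$ and $(-,-)$ occur $3k$ times each, and the pairs $(+,-)$ and $(-,+)$ occur $k$ times each.

In each view, samples with different signs have affinity zero. Within a cluster, the affinity is a Gaussian kernel on the real line. We call a view *flat* if all affinities within clusters equal one. By continuity, the zero affinities may be replaced by Gaussian affinities between sufficiently distant clusters.

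**Proposition 4.** *Fix $s,t\in(0,1]$ and $\alpha\in[0,1]$. There are $c_0,\eta_0>0$ with the following property. For all $m\ge1$ and $n=8k$ with $m/n\le\eta_0$, each of the inequalities*

$$\|(\Gamma-\mu)v\|\ge c_0\theta^\nu,\qquad\epsilon(\Gamma,\mu)\ge c_0\theta^\beta$$

*holds for some dataset with $N=n/6$, $\rho=4$ and $\theta=m/N$, and some eigenpair of $\Gamma_*$ with $\|v\|=1$ and $\mu\in[1/5,1/3]$.*

Both exponents in Proposition 2 are therefore optimal. In particular, for $PD$ the faster rate cannot be obtained with the unmodified vector $v$.

For random splits, take both views flat. Add any number of groups of $4k$ samples, each forming a separate cluster in both views. Then $N=4k$ and $\rho=1$. Extended by zero, $v=y/\sqrt{8k}$ is an eigenvector of $LD$ with eigenvalue $1/4$.

**Proposition 5.** *For this dataset and $m=1$, there is an absolute constant $c_0>0$ such that*

$$\mathbb E\|(PD-\tfrac14)v\|^2\ge\frac{c_0}n,\qquad\mathbb E\,\epsilon(PD,\tfrac14)^2\ge\frac{c_0}{nN}.$$

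*If instead $k\to\infty$ and $p\to p_1\in(0,1)$, then $\epsilon(PD,\frac14)\ge p_1/25$ with probability tending to one.*

Thus the rates in Corollary 3 are optimal, and the bias $p$ in Proposition 3 cannot be removed. The proofs are in Appendices A.5 and A.6.

## 7 CONCLUSION

We determined how the spectral error of label-driven diffusion depends on the local fraction of missing labels, for every pair of exponents. Random splits give faster rates, and at a fixed missing proportion the appropriate benchmark is a mixture of supervised and unsupervised diffusion.

Some limitations remain. The constants depend on the degree ratio $\rho$, and the random-split rates are shown to be optimal only in the cases of Proposition 5. The analysis treats the affinities as fixed. It does not cover the dependence of a learned label metric on the split, or the optional denoising step of SSDM.

## A THEORETICAL JUSTIFICATION: PROOFS

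### A.1 AUXILIARY ESTIMATES

We use the Schur test: the squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. For $\lambda>0$, put $\kappa(\lambda)=\min\{\lambda^{-1/2},\lambda^{-1}\}$.

**Lemma 1.** *Let $V$ be symmetric and nonnegative, with row sums in $[1/2,2\rho]$. Let $K=K(V)$, with $a,b$ as in Eq. 1. Let $S$ be an index set with $\sum_{j\in S}V_{ij}\le\vartheta$ for all $i$. If $r=1$, or if $V$ is PSD and $0<r<1$, then*

$$\|K^r\|\le C,\qquad\|\Pi_SK^r\|+\|K^r\Pi_S\|\le C\vartheta^{\bar r}.$$

*If $V=X^\top X$, then $\|\varphi(K)\|\le C\max_{[0,1]}|\varphi|$ for continuous $\varphi$, and*

$$\|(K+\lambda)^{-1}\operatorname{diag}(a)X^\top\|\le C\kappa(\lambda),\qquad\|\Pi_SK(K+\lambda)^{-1}\|\le C\sqrt\vartheta\,\kappa(\lambda).$$

*Here $C$ depends only on $\rho$.*

*Proof.* The entries of $a$ and $b$ lie in $[1/C,C]$. Put

$$J=\operatorname{diag}(a/b)^{1/2},\qquad H=\operatorname{diag}(ab)^{1/2},\qquad A=HVH.\tag{6}$$

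Then $K=JAJ^{-1}$. The symmetric matrix $A$ is similar to a stochastic matrix, so $\|A\|\le1$. It is PSD when $V$ is. This gives the bounds on $K^r$ and $\varphi(K)$.

For $r=1$, the Schur test gives $\|V\Pi_S\|\le\sqrt{2\rho\vartheta}$. In the PSD case, a unit vector $u$ supported on $S$ satisfies

$$\|A^ru\|^2=u^\top A^{2r}u\le(u^\top Au)^{2\bar r}\le(C\vartheta)^{2\bar r}.$$

The first inequality is Jensen's inequality if $2r\le1$, and follows from $A^{2r}\preceq A$ otherwise. The second uses $\|V_{SS}\|\le\vartheta$. Since $A$ is symmetric and $J,H$ commute with $\Pi_S$, the bounds on $\Pi_SK^r$ and $K^r\Pi_S$ follow.

Finally, $A=(XH)^\top XH$ and $(K+\lambda)^{-1}\operatorname{diag}(a)X^\top=J(A+\lambda)^{-1}(XH)^\top$. The norm of this matrix is at most $C\max_{x\in[0,1]}\sqrt x/(x+\lambda)\le C\kappa(\lambda)$. The last claim follows from the factorization $\Pi_SK^{1/2}\cdot K^{1/2}(K+\lambda)^{-1}$. $\square$

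Until the end of Appendix A.4, let $V=W_L/N$, and let $a,b$ be its normalizing vectors. For $\tau\in(0,1]$, define

$$Y=I-\Pi_T/\tau,\qquad\zeta=|VY\mathbf 1|+|VYb|+\tau^{-1}V|VY\mathbf 1|,\qquad Z=\operatorname{diag}(\zeta).$$

We will take $\tau=1$ for arbitrary test sets and $\tau=1-p$ for random ones.

**Lemma 2.** *Suppose $|VY\mathbf 1|\le\frac12V\mathbf 1$ entrywise. Then $\|P^s\|\le C$, and for every $w$,*

$$\|\Pi_T(P-L)w\|\le C\big(\|ZLw\|+\|Zw\|+\|VY\operatorname{diag}(b)w\|\big).\tag{7}$$

*If $V$ is PSD, let $F_\lambda=\Pi_T[P(P+\lambda)^{-1}-L(L+\lambda)^{-1}]$. Then $\|F_\lambda\|\le C$, and*

$$\|F_\lambda w\|\le C\Big(\|Zg\|+\frac{\|Zf\|}{1+\lambda}+\kappa(\lambda)\,\|V^{1/2}Y\operatorname{diag}(b)f\|\Big),\tag{8}$$

*where $f=\lambda(L+\lambda)^{-1}w$ and $g=w-f=L(L+\lambda)^{-1}w$. Here $C$ depends only on $\rho$.*

*Proof.* The row sums of $V'=V_{TT}/\tau$ are $(V\mathbf 1-VY\mathbf 1)_T$, which lie in $[1/2,2\rho]$. Since $P_T=K(V')$, Lemma 1 bounds $P^s$ and $F_\lambda$.

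Let $a',b'$ be the normalizing vectors of $V'$. For $i\in T$, we have $|b_i'-b_i|\le C|(VY\mathbf 1)_i|$ and

$$\frac1{a_i'}-\frac1{a_i}=\frac1\tau\sum_{j\in T}V_{ij}(b_j'-b_j)-(VYb)_i.$$

Hence the $i$-th diagonal entries of $Z_a=I-\operatorname{diag}(a'/a_T)$ and $Z_b=\operatorname{diag}(b_T/b')-I$ are at most $C\zeta_i$ in absolute value.

For any vector $f$, we have $(I-Z_a)(Lf)_T=\operatorname{diag}(a')(V\operatorname{diag}(b)f)_T$. Inserting $I=\Pi_T/\tau+Y$ after $V$ gives

$$(Lf)_T-P_Tf_T=Z_a(Lf)_T+P_TZ_bf_T+\operatorname{diag}(a')\big(VY\operatorname{diag}(b)f\big)_T.\tag{9}$$

Taking $f=w$ proves Eq. 7.

Now take $f,g$ as in the statement. The resolvent identity gives

$$(F_\lambda w)_T=-(P_T+\lambda)^{-1}\big[(Lf)_T-P_Tf_T\big].$$

We apply $(P_T+\lambda)^{-1}$ to each term of Eq. 9. For the first, use $Lf=\lambda g$ and $\|\lambda(P_T+\lambda)^{-1}\|\le C$. For the second, use $\|(P_T+\lambda)^{-1}P_T\|\le C/(1+\lambda)$.

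For the third, let $X$ consist of the columns of $\tau^{-1/2}V^{1/2}$ indexed by $T$. Then $V'=X^\top X$, and the term equals $\sqrt\tau\operatorname{diag}(a')X^\top V^{1/2}Y\operatorname{diag}(b)f$. Lemma 1 supplies the factor $\kappa(\lambda)$. $\square$

By Lemma 1, the vectors in Eq. 8 satisfy $\|f\|\le C\|w\|$ and $\|g\|\le C\|w\|/(1+\lambda)$.

For $0<s<1$, put $c_s=\sin(\pi s)/\pi$. The formula $x^s=c_s\int_0^\infty\lambda^{s-1}x(x+\lambda)^{-1}d\lambda$, valid for $x\ge0$ (Bhatia, 1997), gives

$$\Pi_T(P^s-L^s)=c_s\int_0^\infty\lambda^{s-1}F_\lambda\,d\lambda.\tag{10}$$

Since $c_s\le\min\{s,1-s\}$, we also have

$$c_s\int_0^\infty\lambda^{s-1}\min\{1,x/\lambda\}\,d\lambda=\frac{c_sx^s}{s(1-s)}\le2x^s.\tag{11}$$

### A.2 PROOFS OF PROPOSITION 1 AND COROLLARY 1

*Proof of Proposition 1.* Take $\tau=1$, so that $Y=\Pi_U$. Lemma 2 applies because $\theta\le1/2$, and $\|Z\|\le C\theta$. Let $w=D^tu$ with $\|u\|=1$. Lemma 1 gives $\|w\|\le C$ and $\|\Pi_Uw\|\le C\theta^{\bar t}$.

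If $s=1$, then Eq. 7 and $\|V\Pi_U\|\le\sqrt{\rho\theta}$ yield

$$\|\Pi_TEu\|\le C(\theta+\theta^{1/2+\bar t})\le C\theta^{2\bar t}=C\theta^\beta.$$

If $s<1$, then $\|V^{1/2}\Pi_U\|\le\sqrt\theta$. By Lemma 1,

$$\|\Pi_Uf\|\le\|\Pi_Uw\|+\|\Pi_Ug\|\le C\big(\theta^{\bar t}+\sqrt\theta\,\kappa(\lambda)\big).$$

Eq. 8 therefore gives

$$\|F_\lambda w\|\le C\Big(\frac\theta{1+\lambda}+\kappa(\lambda)\theta^{1/2+\bar t}+\kappa(\lambda)^2\theta\Big).$$

For $\lambda\le1$, this is at most $C(\theta/\lambda+\theta^{2\bar t})$, by the arithmetic-geometric mean inequality. For $\lambda\ge1$, it is at most $C\theta^{2\bar t}/\lambda$. Together with $\|F_\lambda\|\le C$, these bounds give

$$\|F_\lambda w\|\le C\big(\min\{1,\theta/\lambda\}+\theta^{2\bar t}\min\{1,1/\lambda\}\big).$$

By Eqs. 10 and 11, $\|\Pi_TE\|\le C(\theta^s+\theta^{2\bar t})\le C\theta^\beta$.

For the test rows and columns, $\Pi_U\Gamma=\Pi_UD^t$ and Lemma 1 give

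$$\|\Pi_U\Gamma\|+\|\Gamma\Pi_U\|+\|\Gamma_*\Pi_U\|\le C\theta^{\bar t},\qquad\|\Pi_U\Gamma_*\|\le C\theta^{\bar s}.\tag{12}$$

Since $\nu=\min\{\bar s,\bar t\}\le\beta$, it follows that $\|E\|\le C\theta^\nu$. Finally, inserting $I=\Pi_T+\Pi_U$ in the middle of both Gram matrices gives

$$\|\Gamma^\top\Gamma-\Gamma_*^\top\Gamma_*\|\le C\|\Pi_TE\|+\|\Pi_U\Gamma\|^2+\|\Pi_U\Gamma_*\|^2\le C(\theta^\beta+\theta^{2\nu}).$$

The claim follows from $\beta\le2\nu$. $\square$

*Proof of Corollary 1.* Weyl's inequality for the Gram matrices gives the bound on singular values.

We use the following form of the Davis–Kahan theorem (Yu et al., 2015, Corollary 1). Suppose the $k$-th eigenvalue of a symmetric matrix $M$ is at distance $g>0$ from its other eigenvalues. Then the $k$-th unit eigenvectors of $M$ and of any symmetric $M'$ differ, up to sign, by at most $2^{3/2}\|M-M'\|/g$.

This bounds $\|v_k-v_k^*\|$. The remaining claims follow from $g_k\le C$, Proposition 1, Eq. 12 and the identities

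$$\Pi_T(\Psi_k-\Psi_k^*)=\Pi_TEv_k+\Pi_T\Gamma_*(v_k-v_k^*),\qquad\Pi_U(\Psi_k-D^tv_k^*)=\Pi_U\Gamma(v_k-v_k^*).\quad\square$$

### A.3 PROOFS OF PROPOSITION 2 AND COROLLARY 2

*Proof of Proposition 2.* We have $(\Gamma-\mu)v=Ev$ and $\widetilde v-v=\mu^{-1}\Pi_UEv$. Proposition 1 bounds both. By Eq. 12,

$$\|\Gamma\Pi_UE\|\le C\theta^{\bar t+\nu}\le C\theta^\beta.$$

Eq. 4 and $|\mu|\le C$ now bound the residual of $\widetilde v$.

For $z\neq0$, direct expansion gives

$$(\Gamma-z)(I+z^{-1}\Pi_UE)=(\Gamma_*-z)+\Pi_TE+z^{-1}\Gamma\Pi_UE.$$

Suppose $\|E\|\le|z|/2$, and apply this identity to a unit vector attaining $\epsilon(\Gamma_*,z)$. Its image under $I+z^{-1}\Pi_UE$ has norm at least $1/2$, so Eq. 5 follows. If instead $\|E\|>|z|/2$, then

$$\epsilon(\Gamma,z)-\epsilon(\Gamma_*,z)\le\|E\|\le2\|E\|^2/|z|\le C\theta^\beta/|z|.$$

Eq. 12 also bounds $\Gamma_*\Pi_U$, so the same argument applies with the kernels exchanged and $-E$ in place of $E$. $\square$

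*Proof of Corollary 2.* For $K\in\{L,D\}$, the Schur test gives

$$\|K\|\le\sqrt\rho,\qquad\|\Pi_UK\|\le\sqrt\theta,\qquad\|K\Pi_U\|\le\sqrt{\rho\theta},\qquad\|P\|\le\sqrt{2\rho}.$$

Put $\ell_i=\sum_{u\in U}L_{iu}\le\theta$. For $i,j\in T$ we have $P_{ij}=L_{ij}/(1-\ell_i)$, so

$$(Ev)_i=\frac{\ell_i\mu v_i-(L\Pi_UDv)_i}{1-\ell_i},\qquad i\in T.$$

Since $|\mu|\le1$, this gives $\|\Pi_TEv\|\le4\sqrt\rho\,\theta$. Also, $\|\Pi_UEv\|\le2\sqrt{\rho\theta}$ and $\|PD\Pi_U\|\le\rho\sqrt{2\theta}$. By Eq. 4, the residual is at most $(4+2\sqrt2)\rho^{3/2}\theta/|\mu|$. For $m=1$, we have $\rho^{3/2}\theta\le\rho^2/N\le\epsilon_0^2$. $\square$

### A.4 PROOFS OF PROPOSITION 3 AND COROLLARY 3

*Proof of Proposition 3.* Put $\tau=1-p$ and $\gamma=p/N\le1$. The event $G$ is exactly the hypothesis of Lemma 2.

**Probability of $G$.** The sum $\sum_{j\in T}W_L(i,j)$ has terms in $[0,1]$ and mean at least $\tau N$. Its moment generating function is at most that of sampling with replacement (Hoeffding, 1963, Theorem 4). The multiplicative Chernoff bound and a union bound give the stated probability. If $m\le N/3$, then $p\le1/3$ because $N\le n+m$. The ratio defining $G$ then lies in $[2/3,3/2]$.

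**Training rows.** The matrix $Y=(\Pi_U-pI)/\tau$ is centered. The covariance matrix of the indicator vector of $U$ is

$$p\tau\,\frac{n+m}{n+m-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n+m}\Big)\preceq2p\tau I.$$

Hence, for a deterministic matrix $M$ with columns $M_j$ and a deterministic vector $f$,

$$\mathbb E\|MYf\|^2\le\frac{2p}\tau\sum_j|f_j|^2\|M_j\|^2.\tag{13}$$

We have $\sum_jV_{ij}^2\le\rho/N$. Applying Eq. 13 to the rows of $V$, and then Minkowski's inequality, gives $\mathbb E\zeta_i^2\le C\gamma$ for each $i$. In the PSD case, the $j$-th column of $V^{1/2}$ has squared norm $V_{jj}\le1/N$. Thus, for deterministic $f$, each of the vectors $Zf$, $VYf$ and $V^{1/2}Yf$ has root mean square norm at most $C\sqrt\gamma\,\|f\|$.

Fix a deterministic unit vector $v$, and let $w=D^tv$. We claim that

$$\|\Pi_TEv\|_G\le C\omega_s(\gamma).\tag{14}$$

For $s=1$, this follows from Eq. 7. For $s<1$, the vectors $f$ and $g$ in Eq. 8 do not depend on $U$. Using $(1+\lambda)^{-1}\le\kappa(\lambda)$, we obtain $\|F_\lambda w\|_G\le C\min\{1,\sqrt\gamma\,\kappa(\lambda)\}$. Eq. 10 and Minkowski's inequality give

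$$\|\Pi_TEv\|_G\le C\Big(\int_0^\gamma\lambda^{s-1}d\lambda+\sqrt\gamma\int_\gamma^1\lambda^{s-3/2}d\lambda+\sqrt\gamma\int_1^\infty\lambda^{s-2}d\lambda\Big),$$

which proves Eq. 14.

**Part 1.** The vector $u=(I-L^s)D^tv$ is deterministic, and $\|u\|\le C$. We have $\Pi_UEv=\Pi_Uu$ and $\mathbb E\|\Pi_Uu\|^2=p\|u\|^2$. Combining this with Eq. 14 proves Part 1.

**Parts 2 and 3.** Eq. 3 gives

$$\mu(\widetilde v-v)=(\Gamma_p-\mu)v+\tau Yu.$$

The first term on the right is zero in Part 2, and equals $pu$ in Part 3. By Lemma 1 with $S$ a singleton, every column of $D^t$ has norm at most $CN^{-\bar t}$. Let $\delta=\|D^t(\widetilde v-v)\|$. Eq. 13 gives

$$\|\delta\|_G\le C\sqrt p\,N^{-\bar t}/|\mu|$$

in Part 2, with an additional term $Cp/|\mu|$ in Part 3. On $G$, Eq. 4 gives

$$\|(\Gamma-\mu)\widetilde v\|\le\|\Pi_TEv\|+C\delta.$$

Since $|\mu|\le C$, the residual bounds follow from Eq. 14.

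It remains to normalize $\widetilde v$. In both parts, the eigenvalue equation implies $\|D^tv\|\ge|\mu|/C$. If $\delta\le\|D^tv\|/2$, then $\|\widetilde v\|\ge\|D^t\widetilde v\|/C\ge|\mu|/C$. Otherwise $\delta\ge|\mu|/C$, and we use the trivial bound $\epsilon(\Gamma,\mu)\le C$. In either case, on $G$,

$$\epsilon(\Gamma,\mu)\le\frac C{|\mu|}\big(\|\Pi_TEv\|+\delta\big).$$

Taking $\|\cdot\|_G$ completes the proof. $\square$

*Proof of Corollary 3.* The event $G$ always holds, $R=2\sqrt{p/N}$, and $p=1/(n+1)\le\sqrt{p/N}$. Apply Parts 1 and 3. $\square$

### A.5 PROOF OF PROPOSITION 4

Use the $n=8k$ samples of Section 6 for training, and add $m$ test samples with signs $(+,+)$. Put $\eta=m/n$ and $h=\sqrt\eta$. All asymptotic notation refers to $\eta\to0$.

Call a view *curved* if its negative cluster is flat and its positive cluster has affinities $e^{-(\xi_i-\xi_j)^2}$, where

$$\xi_i=\begin{cases}-h&\text{for its $3k$ training samples with }x_i=y_i,\\ 3h&\text{for its $k$ training samples with }x_i\ne y_i,\\ 1&\text{for the test samples.}\end{cases}$$

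For small $\eta$, flat and curved views satisfy Assumption 1 with $N=n/6$ and $\rho=4$, and $\theta=6\eta$.

Let $e_1$ be the unit vector proportional to $\xi$ on the training part of the positive cluster and zero elsewhere. Let $e_2=\mathbf 1_U/\sqrt m$. We regard $2\times2$ matrices as operators on the span of $e_1,e_2$.

**Lemma 3.** *Let $K$ be the diffusion kernel of the curved cluster, and $K_T$ that of its training part. There are a fixed PSD $2\times2$ matrix $B$ with $B_{12}\ne0$ and a fixed matrix $\Lambda=\operatorname{diag}(1,j)$, $j>0$, such that for each $0<r<1$,*

$$K^r=\mathbf 1\pi^\top+\eta^r\big(\Lambda B^r\Lambda^{-1}+o(1)\big),\qquad K_T^r=\mathbf 1\pi'^\top+\eta^r\big((B_{11})^re_1e_1^\top+o(1)\big).$$

*The entries of $\pi$ and $\pi'$ are $(1+O(\eta))/(4k)$ on training samples. Those of $\pi$ are $O(1/k)$ on test samples.*

*Proof.* Divide the affinities by $4k$ and use the notation of Eq. 6. The entries of $a,b$ are $1+O(\eta)$ on training samples. On test samples they converge to positive constants.

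The unit vector $\psi\propto(b/a)^{1/2}$ satisfies $A\psi=\psi$. Moreover, $J\psi\psi^\top J^{-1}=\mathbf 1\pi^\top$, where $\pi$ is the probability vector proportional to $b/a$. It has the stated entries.

Let $\phi$ be the smooth Hilbert space feature map with $\langle\phi(\xi),\phi(\xi')\rangle=e^{-(\xi-\xi')^2}$. Then $A=\Phi^*\Phi$, where

$$\Phi w=(4k)^{-1/2}\sum_iw_iH_{ii}\phi(\xi_i).$$

The unit vector $\Phi\psi$ is proportional to $\sum_ib_i\phi(\xi_i)$. The training positions sum to zero, so $\Phi\psi=\phi(0)+O(\eta)$.

Let $Q$ be the projection onto the orthogonal complement of $\Phi\psi$. Then $A-\psi\psi^\top=(Q\Phi)^*Q\Phi$. Since $\phi'(0)\perp\phi(0)$, we have $Q\phi(\xi_i)=\xi_i\phi'(0)+O(\eta)$ on training samples. Also, $Q\phi(1)=\phi(1)-e^{-1}\phi(0)+O(\eta)$. Therefore

$$Q\Phi=h\big(\phi_1e_1^\top+\phi_2e_2^\top+o(1)\big),$$

where $\phi_1=\sqrt3\,\phi'(0)$ and $\phi_2$ is a fixed positive multiple of $\phi(1)-e^{-1}\phi(0)$. Let $B$ be the Gram matrix of $\phi_1,\phi_2$. Since $\langle\phi'(0),\phi(1)\rangle=2/e$, we have $B_{12}\ne0$.

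We have shown that $A=\psi\psi^\top+\eta(B+o(1))$, where the two summands are PSD with orthogonal ranges. Continuity of the $r$-th power gives $A^r=\psi\psi^\top+\eta^r(B^r+o(1))$. Conjugating by $J$ proves the first expansion. The same calculation without the test samples has the same $\phi_1$ and proves the second. $\square$

Because $B_{12}\ne0$, the matrix $B$ has distinct eigenvalues, and $e_1$ is not one of its eigenvectors. Strict concavity and injectivity of the $r$-th power give

$$(B^r)_{11}<(B_{11})^r,\qquad(B^r)_{12}\ne0\qquad(0<r<1).\tag{15}$$

*Proof of Proposition 4.* Let $\mathcal V$ be the five-dimensional space of vectors that are constant on $U$ and on each of the four training cells. Let $\hat x_T,\hat y_T$ be the normalized restrictions of $x,y$ to $T$. Their inner product is $1/2$.

For any choice of flat or curved views, $\Gamma$ and $\Gamma_*$ preserve $\mathcal V$ and vanish on $\mathcal V^\perp$. In the basis of normalized cell indicators, both restrictions converge to the same matrix. This limit is the product of the orthogonal projections onto $\operatorname{span}\{\mathbf 1_T,\hat y_T\}$ and $\operatorname{span}\{\mathbf 1_T,\hat x_T\}$. Its eigenvalues are $1,\frac14,0,0,0$.

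Let $\mu$ and $\mu'$ be the eigenvalues of $\Gamma_*$ and $\Gamma$ that tend to $1/4$. The least singular value of a nonzero $5\times5$ matrix $M$ is at least $|\det M|/\|M\|^4$. Hence, for some $c_1>0$ and all small $\eta$,

$$\|(\Gamma-\mu)v\|\ge\epsilon(\Gamma,\mu)\ge c_1|\mu'-\mu|.\tag{16}$$

Let $\hat x,\hat y,\hat e$ be obtained by centering and normalizing $x,y,\mathbf 1_U$. With $\chi=p/(1+p)\asymp\eta$, we have

$$\hat x=\sqrt{1-\chi}\,\hat x_T+\sqrt\chi\,\hat e,\qquad\hat y=\sqrt{1-\chi}\,\hat y_T+\sqrt\chi\,\hat e,\qquad\hat e=e_2+O(h).$$

The vector $\hat e$ is orthogonal to $\hat x_T$ and $\hat y_T$. A flat $D$ is the orthogonal projection onto $\operatorname{span}\{\mathbf 1,\hat x\}$. For flat labels, $L$ projects onto $\operatorname{span}\{\mathbf 1,\hat y\}$, and $P|_{\mathcal V}$ projects onto $\operatorname{span}\{\mathbf 1,\hat y_T,\hat e\}$. Positive powers leave these projections unchanged.

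**Case I: both views are flat.** Here $\mu=\langle\hat x,\hat y\rangle^2=(1+\chi)^2/4$, with $v=\hat y$, and $\mu'=\|P\hat x\|^2=(1+3\chi)/4$. Therefore

$$\mu'-\mu=\frac{\chi(1-\chi)}4\asymp\eta,\qquad\hat e^\top(\Gamma-\mu)v=\sqrt\chi\Big(\frac{1+\chi}2-\mu\Big)\asymp\eta^{1/2}.$$

**Case II: $s<1$, curved labels and flat data.** Both $L^s$ and $P^s$ fix $\mathbf 1$, so their compressions to $\operatorname{span}\{\mathbf 1,\hat x\}$ are triangular. Hence $\mu=\hat x^\top L^s\hat x$ and $\mu'=\hat x^\top P^s\hat x$.

In each expression, the rank-one terms of the two clusters together contribute $1/4+O(\eta)$. The identity block of $P$ contributes $O(\eta)$. Also, $\langle\hat x,e_1\rangle^2\to3/8$ and $\langle\hat x,e_2\rangle\to0$. Lemma 3 and Eq. 15 give

$$\mu'-\mu=\tfrac38\big((B_{11})^s-(B^s)_{11}\big)\eta^s+o(\eta^s)\asymp\eta^s.$$

**Case III: $t<1/2$, flat labels and curved data.** Let $\Pi_0$ be the orthogonal projection onto $\operatorname{span}\{\mathbf 1_T,\hat x_T\}$. The rank-one terms of the two clusters sum to $\Pi_0+O(h)$, and $h=o(\eta^t)$. By Lemma 3,

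$$D^t=\Pi_0+\eta^t\big(\Lambda B^t\Lambda^{-1}+o(1)\big).$$

Let $S$ be the compression of $D^t$ to the orthonormal pair $\hat y_T,\hat e$. Then $S_{11}\to1/4$ and $S_{22}\to0$. Since $\langle\hat y_T,e_1\rangle^2=3/8$, Eq. 15 gives $|S_{12}|\asymp|S_{21}|\asymp\eta^t$.

Because $D^t$ fixes $\mathbf 1$, the number $\mu'$ is an eigenvalue of $S$, and $\mu=\hat y^\top D^t\hat y$. Thus

$$\mu'=S_{11}+\frac{S_{12}S_{21}}{\mu'-S_{22}},\qquad\mu=S_{11}+O(\eta^{1/2+t}),$$

so $|\mu'-\mu|\asymp\eta^{2t}$. An eigenvector of $\Gamma_*$ for $\mu$ is $w=\hat y+c\mathbf 1$, where $\|c\mathbf 1\|=O(1)$ because $\mu$ stays away from $1$. It satisfies

$$\hat e^\top(\Gamma-\mu)w=\hat e^\top D^t\hat y-\mu\sqrt\chi=S_{21}+O(h).$$

The normalized eigenvector therefore has a residual of order at least $\eta^t$.

Finally, $\nu$ equals $1/2$, or $s<1/2$, or $t<1/2$. Likewise, $\beta$ equals $1$, or $s<1$, or $2t<1$. Together with Eq. 16, Cases I, II and III cover these alternatives in that order. $\square$

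### A.6 PROOF OF PROPOSITION 5

*Proof.* Both $P$ and $D$ are orthogonal projections. They fix the indicator of the original block of $8k$ samples and the indicator of each added group. These indicators and $x$ span the range of $D$. Hence the spectrum of $DPD$ lies in $\{0,1,\mu'\}$, where

$$\mu'=\frac{\|Px\|^2}{8k}=1-\frac1{8k}\sum\frac{4k_+k_-}{k_++k_-}.$$

The sum runs over the two label clusters of the block, and $k_\pm$ counts the training samples of the cluster with $x_i=\pm1$.

Put $d=\min\{|\mu'-\frac14|,\frac14\}$. When $d>0$, the identity

$$(PD-\tfrac14)^{-1}=4\big(PD\,(DPD-\tfrac14)^{-1}D-I\big)$$

gives $\epsilon(PD,\frac14)\ge d/(4+4d)\ge d/5$.

Let $m=1$. With probability $8k/(n+1)$, the test sample $u$ belongs to the original block. In that event one summand decreases from $3k$ by $k/(4k-1)$ or by $9k/(4k-1)$, so $d\ge1/(32k)$. Also, $Dy=x/2$, so

$$\big|[(PD-\tfrac14)v]_u\big|=\frac{|x_u/2-y_u/4|}{\sqrt{8k}}\ge\frac1{4\sqrt{8k}}.$$

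Squaring and multiplying by the probability of this event proves both lower bounds.

If $k\to\infty$ and $p\to p_1$, Chebyshev's inequality shows that the labeled fraction of each of the four cells tends to $1-p_1$ in probability. Hence $\mu'\to\frac14+\frac34p_1$, and $d\to\min\{3p_1,1\}/4\ge p_1/4$ in probability. This proves the last claim. $\square$
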